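\documentclass{article}
\usepackage{booktabs}
\usepackage{float}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\vr}{\mathcal{R}}
\newcommand{\ov}{\mathcal{O}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\flr}[1]{\lfloor #1 \rfloor}
\newcommand{\cl}[1]{\lceil #1 \rceil}

\title{Strategyproof Temporal Voting: Beyond Serial Dictator,\\ and a Tight Bound for Weak PJR under Weak Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{titlepage}
\maketitle
\setcounter{tocdepth}{2}
\tableofcontents
\end{titlepage}

\begin{abstract}
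In temporal voting, $n$ voters cast approval ballots in each of $T$ rounds, and every round has one winner. Borodin and Lueger showed that a rotating dictatorship is strategyproof (SP) and satisfies proportional justified representation (PJR) up to an additive constant. For their rule this constant is $\flr{n/4}$, even for weak PJR. We give an online SP rule that satisfies PJR up to $\cl{(3-2\sqrt2)n}\approx0.172n$. If $T$ is known in advance, the constant drops to $\cl{4n/27}$ for PJR and to $\flr{(n+2)/8}$ for weak PJR. The last bound is exactly optimal, for every $n$, among deterministic SP rules that never select an alternative nobody approves, even if they are offline and not anonymous. Without that efficiency condition, we determine the optimal loss of deterministic SP rules for each $n$ and $T$ up to absolute multiplicative and additive constants. The lower bounds require a large number of alternatives per round.
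\end{abstract}

\section{Introduction}
Suppose that the hundred members of a film club let one member choose the film each week, in rotation. Nobody gains by hiding their tastes, and in the long run every faction gets its share. But the long run can be slow to arrive. If the fifty members at the end of the queue always agree with each other and never with the rest, they go a year without seeing a film they like, although their share is twenty-five films. The club could favour those who have been disappointed so far, but then it would pay to feign disappointment. How much of this unfairness is the unavoidable cost of truthfulness?

Borodin and Lueger \cite{BL} call the club's procedure Temporal Serial Dictator (TSD). They prove that it is online and strategyproof (SP), and that it meets the requirements of proportional justified representation (PJR) up to an additive term that does not grow with the number of rounds. They ask whether other SP rules approach PJR faster. We show that some do, and we prove limits on how much faster. The improvement comes from letting certain coalitions overrule the dictator. The limits come from the chromatic number of Kneser graphs.

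\subsection{Our contributions}
We call the additive term the \emph{deficit} of a rule. With $n$ voters, TSD has deficit $\flr{n/4}$ both for PJR and for weak PJR (wPJR), which protects only groups that agree in every round. All rules in this paper are deterministic.

In section \ref{sec:upper} we construct three polynomial-time SP rules. One is fully online and has PJR deficit at most $\cl{(3-2\sqrt2)n}$. This improves on TSD, in the same model, for all $n\ge20$. The other two are semi-online, meaning that they know the number of rounds $T$, and have smaller bounds. Like TSD, all three are \emph{weakly efficient}: each winner is approved by somebody.

In section \ref{sec:lower} we prove our main result, Theorem \ref{thm:main}: when the number of alternatives is unrestricted, the least wPJR deficit of a weakly efficient SP rule is exactly $\flr{(n+2)/8}$. We also find the exact optimum for each $T<n$. The table summarizes the bounds for weakly efficient SP rules. Its first two rows are tight only up to a constant factor.

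\begin{table}[H]
\centering
\begin{tabular}{llccc}
\toprule
Setting & Axiom & TSD & New upper bound & New lower bound\\
\midrule
online & PJR or wPJR & $\flr{n/4}$ & $\cl{(3-2\sqrt2)n}$ & $\flr{(n+2)/8}$\\
semi-online or offline & PJR & $\flr{n/4}$ & $\min(\flr{n/6},\cl{4n/27})$ & $\flr{(n+2)/8}$\\
semi-online or offline & wPJR & $\flr{n/4}$ & $\flr{(n+2)/8}$ & $\flr{(n+2)/8}$\\
\bottomrule
\end{tabular}
\end{table}

In section \ref{sec:asymptotic} we drop weak efficiency and treat every $T$, again with unrestricted alternatives. If $r=T\bmod n$, the least deficit $\Delta$ of an SP rule on $T$ rounds satisfies $1+\Delta=\Theta(1+r(n-r)/n)$, for either axiom.

\section{Preliminaries}

\subsection{The model}
We use the model of \cite{BL}. Write $[k]=\{1,\dots,k\}$ and $x^+=\max(x,0)$. The voters are $N=[n]$, with $n\ge2$. Round $t\in[T]$ has a finite set $C_t$ of alternatives, on which we fix an order for breaking ties. Voter $i$ approves a nonempty set $A_t(i)\subseteq C_t$, and her \emph{ballot} is $(A_1(i),\dots,A_T(i))$. A rule $\vr$ maps each instance, with any number of alternatives, to winners $w\in C_1\times\dots\times C_T$.

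A rule is \emph{semi-online} if $w_t$ depends only on $n$, $T$ and the alternatives and approvals of rounds $1,\dots,t$. It is \emph{online} if, in addition, $w_t$ does not depend on $T$. An \emph{offline} rule is unrestricted. Throughout, we write
\[
T=qn+r,\qquad 0\le r<n.
\]

\subsection{Definitions}
\begin{definition}[Satisfaction and cohesiveness]
A nonempty group $G\subseteq N$ is satisfied in round $t$ if some member approves $w_t$, and $\sat(G)$ is the number of such rounds. The group agrees in round $t$ if $\bigcap_{i\in G}A_t(i)\ne\emptyset$. It is $\ell$-cohesive if it agrees in at least $\ell$ rounds.
\end{definition}

\begin{definition}[Strategyproofness]
A rule is SP if no voter $i$ can increase $\sat(\{i\})$, measured by her true ballot, by reporting another ballot while all other ballots stay fixed.
\end{definition}

\begin{definition}[Weak efficiency]
A rule is weakly efficient if $w_t\in\bigcup_{i\in N}A_t(i)$ in every round of every instance.
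\end{definition}

\begin{definition}[Deficit]
The PJR deficit $\Delta_\vr(n,T)$ is the least integer $\Delta\ge0$ such that
\[
\sat(G)\ge\flr{\ell|G|/n}-\Delta
\]
for every instance with $n$ voters and $T$ rounds, every $\ell$, and every $\ell$-cohesive group $G$. The wPJR deficit $\Delta^w_\vr(n,T)$ is defined likewise, with $\ell=T$ only. Their suprema over $T$ are $\Delta_\vr(n)$ and $\Delta^w_\vr(n)$.
\end{definition}

A rule satisfies PJR or wPJR precisely when the corresponding deficit is zero, and $\Delta^w_\vr\le\Delta_\vr$. For an $\ell$-cohesive group $G$ we call
\[
D=\ell|G|/n-\sat(G)
\]
its \emph{shortfall}. If all shortfalls are at most $x\ge0$, then the deficit is at most $\flr{x}$.

\section{Related work}
Lackner \cite{lackner} introduced perpetual voting, and Bulteau et al.\ \cite{bulteau} formulated PJR and wPJR for it. Chandak et al.\ \cite{chandak} proved that the online version of Phragm\'en's rule satisfies PJR, so a positive deficit is not forced by the online setting alone. More recent work treats the welfare cost of proportionality \cite{teh-price}, full justified representation \cite{teh-fjr} and ranked ballots \cite{hazon}.

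On the strategic side, Elkind et al.\ \cite{elkind} study the compatibility of SP with welfare objectives. Lackner et al.\ \cite{free} study free-riding, in which a voter conceals her approval of an alternative that wins anyway. Our key lemma is a free-riding argument. The closest work is that of Borodin and Lueger \cite{BL}, who show that Phragm\'en's rule and the Method of Equal Shares resist myopic manipulation but are not SP. To our knowledge, their TSD has the best additive guarantee previously known for an SP rule.

Peters \cite{peters} showed that proportionality and SP conflict in committee elections, under an efficiency condition from which we take the name of ours. Delemazure et al.\ \cite{delemazure} proved by computer that no anonymous SP party-approval rule with $k\ge3$ seats and more than $k$ parties guarantees a seat to each party uniquely approved by $n/k$ voters, provided $2k$ divides $n$. Party-approval elections are temporal elections with unchanging ballots. Their theorem therefore gives a deficit of at least $1$ for anonymous temporal rules with these parameters. Our concern is the size of the deficit, and we cannot assume anonymity, since TSD violates it.

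We borrow several techniques. The coalitions in section \ref{sec:ladder} are modelled on iterates of Stahl's homomorphism between Kneser graphs \cite{stahl}. Using Ramsey's theorem to make an algorithm depend only on the order of its inputs is a method found in Yao \cite{yao} and in Naor and Stockmeyer \cite{naor}. Linearity testing, used in section \ref{sec:asymptotic}, was connected to approximate aggregation by Nehama \cite{nehama}.

\section{Strategyproof rules that improve on Serial Dictator}\label{sec:upper}
Let $d_t\in N$ be the voter congruent to $t$ modulo $n$. Our rules differ only in which groups may overrule $d_t$.

{\SetAlgorithmName{FRAMEWORK}{Framework}{List of Frameworks}
\begin{algorithm}[H]
\caption{Serial Dictator with Overrides}
for each round $t$, fix a family $\ov_t$ of nonempty, pairwise intersecting subsets of $N$ (the \emph{override sets})

\For{$t=1$ to $T$}{
give score $2$ to each $c\in C_t$ that is approved by all members of some set in $\ov_t$

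give score $1$ to each remaining $c\in A_t(d_t)$, and score $0$ to all other alternatives

$w_t\gets$ the first alternative of maximum score
}
\end{algorithm}}

\begin{proposition}\label{prop:sp}
Every rule in this framework is SP and weakly efficient.
\end{proposition}
\begin{proof}
The winner has positive score, so somebody approves it. Since $w_t$ depends only on the approvals in round $t$, it suffices to check SP in a single round. Suppose that voter $i$ is truthful and does not approve $w_t$. A misreport can only enlarge the set of supporters of $w_t$, and can only shrink the set of supporters of an alternative in $A_t(i)$. Scores are monotone in these sets, so $w_t$ still beats every alternative in $A_t(i)$.
\end{proof}

A group $G$ \emph{holds} round $t$ if $d_t\in G$ and $G$ meets every set in $\ov_t$. It \emph{carries} round $t$ if it contains a set in $\ov_t$.

\begin{lemma}\label{lem:count}
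Suppose that an $\ell$-cohesive group $G$ holds $s$ rounds and carries $u$ other rounds. Then $D\le(T-u)|G|/n-s$. If $\ell=T$, then $\sat(G)\ge s+u$.
\end{lemma}
\begin{proof}
The winner of round $t$ is approved by $d_t$ or by a whole override set. Hence $G$ is satisfied in each round it holds. If $G$ carries round $t$ and agrees in it, the winner has score $2$. Its supporters then include an override set, which meets the override set inside $G$, so $G$ is again satisfied. If $G$ agrees in $u'$ of the $u$ carried rounds, then $\sat(G)\ge s+u'$ and $\ell\le T-u+u'$. Both claims follow.
\end{proof}

TSD is the rule with no override sets. For comparison, we compute its deficit exactly.

\begin{proposition}\label{prop:tsd}
On $T$ rounds, the PJR and wPJR deficits of TSD both equal $\flr{r(n-r)/n}$. Their maximum over $T$ is $\flr{n/4}$.
\end{proposition}
\begin{proof}
If $a=|G\cap[r]|$, then $G$ holds $q|G|+a$ rounds, so $D\le r(a+n-r)/n-a\le r(n-r)/n$. Equality holds when $G=N\setminus[r]$ always approves a single alternative that nobody else approves. The maximum is at $r=\flr{n/2}$.
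\end{proof}

In each rule below, one checks whether a set contains an override set by counting. All the rules therefore run in polynomial time.

\subsection{The Ladder rule}\label{sec:ladder}
Ladder is semi-online. Let $g=\cl{(n-r)/2}$. For $t\le r$, the override sets are the subsets of $\{t+1,\dots,n\}$ that omit fewer than $g$ of these voters. Later rounds have no override sets. Since $n-t\ge n-r\ge2g-1$, any two override sets of the same round intersect.

\begin{theorem}\label{thm:ladder}
Ladder is a semi-online, weakly efficient SP rule with
\[
\Delta^w(n,T)\le\left\lfloor\frac rn\left\lceil\frac{n-r}2\right\rceil\right\rfloor\le\left\lfloor\frac{n+2}8\right\rfloor
\qquad\text{and}\qquad
\Delta(n,T)\le\left\lfloor\frac n6\right\rfloor.
\]
\end{theorem}
\begin{proof}
Put $p=n-r$, so that $p\le2g$. Let $G$ be $\ell$-cohesive, with $a$ members in $[r]$ and $b$ members outside $[r]$, and put $k=a+b$. The group holds $qk$ of the last $qn$ rounds. It also holds each round $t\in G\cap[r]$ such that at least $g$ members of $G$ are larger than $t$.

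If $b\le g$, there are $(k-g)^+$ such rounds $t$. Hence $D\le kr/n-(k-g)^+\le gr/n$.

Now let $b>g$. Then $G$ holds all $a$ rounds in $G\cap[r]$. It carries a round $t\le r$ whenever fewer than $g$ voters larger than $t$ lie outside $G$. Exactly $p-b<g$ voters larger than $r$ lie outside $G$. So $G$ carries the last
\[
u=\min(r-a,\;g-p+b)
\]
rounds of $[r]\setminus G$. If $u=r-a$, Lemma \ref{lem:count} gives $D\le ka/n-a\le0$. Otherwise $u=g-p+b\ge b-g$. For $\ell=T$ the lemma then gives $\sat(G)\ge qk+k-g$, and so $D\le gr/n$. For arbitrary $\ell$, using $b\le p\le2g$, it gives
\[
D\le\frac{(a+b)(r-u)}n-a\le\frac{b(r-u)}n=\frac{b(n-g-b)}n\le\frac{b(n-3b/2)}n\le\frac n6.
\]

Finally, $r\le n+1-2g$ implies $gr\le(n+1)^2/8<n(n+3)/8$. Therefore $\flr{gr/n}\le\flr{(n+2)/8}$. The latter is at most $\flr{n/6}$, since it is zero for $n\le5$ and $(n+2)/8\le n/6$ for $n\ge6$.
\end{proof}

\subsection{Panel rules}
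A \emph{panel rule} is specified by a panel $B$, consisting of the last $p$ voters, and a nondecreasing function $h:\{0,\dots,p\}\to\{0,\dots,n\}$ with $h(b)=0$ for $b\le p/2$. Its override sets are
\[
\ov_t=\{O\subseteq B: h(|O|)\ge t\}.
\]
Thus any $b$ panel members can overrule the dictators of the first $h(b)$ rounds. Override sets are strict majorities of $B$, so they intersect.

\begin{lemma}\label{lem:panel}
Under a panel rule, let $G$ be $\ell$-cohesive, $b=|G\cap B|$ and $e=|G\setminus[r]|$.
\begin{enumerate}
\item[(a)] If $b\ge p/2$, then $D\le e\,(r-h(b))^+/n$.
\item[(b)] If $b<p/2$, put $j=h(p-b)$. Then $D\le j$ if $r<j$, and $D\le r(j+e)/n$ if $r\ge j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=|G\cap[r]|$. Then $|G|=a+e$, and $d_t\in G$ in exactly $q|G|+a$ rounds.

(a) The group meets every override set, so it holds all these rounds. Put $j=\min(h(b),r)$ and $a'=|G\cap[j]|\le\min(a,j)$. The group carries the $j-a'$ rounds in $[j]\setminus G$. By Lemma \ref{lem:count} and $r+e\le n$,
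\[
D\le\frac{(a+e)(r-j+a')}n-a\le\frac{e(r-j)+ar+ea}n-a\le\frac{e(r-j)}n.
\]

(b) An override set disjoint from $G$ has at most $p-b$ members, so it can occur only in the first $j\le n$ rounds. Hence $\sat(G)\ge q|G|+a-|G\cap[j]|$, and
\[
D\le r|G|/n-a+|G\cap[j]|.
\]
If $r<j$, this is at most $r+(j-r)=j$. If $r\ge j$, put $a''=a-|G\cap[j]|\ge0$. Then $|G|\le j+a''+e$, so $D\le r(j+a''+e)/n-a''\le r(j+e)/n$.
\end{proof}

A panel rule is online whenever $p$ and $h$ are chosen without reference to $T$.

\begin{theorem}\label{thm:online}
There is an online, weakly efficient SP rule with $\Delta(n)\le\cl{(3-2\sqrt2)n}$.
\end{theorem}
\begin{proof}
Let $g=\cl{(3-2\sqrt2)n}$, and note that $2g\le n$ for all $n\ge2$. Take the panel rule with $p=2g$ and $h(b)=(b-g)^+$. Since $g/n$ lies between the roots $3\pm2\sqrt2$ of $x^2-6x+1$,
\[
(n-g)^2/4\le ng\qquad\text{and}\qquad(n+g)^2/8\le ng.
\]
In the notation of Lemma \ref{lem:panel}, we have $e\le n-r$ and $e\le b+(n-2g-r)^+$. We show that $D\le g$.

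In case (a), $h(b)=b-g$, and we may assume $z=r-h(b)>0$. If $r\le n-2g$, then $e+z\le n-g$, so $ez\le(n-g)^2/4\le ng$. Otherwise $2e+z\le b+(n-r)+z=n+g$, so $ez\le(n+g)^2/8\le ng$.

In case (b), $j=g-b\le g$, so we may assume $r\ge j$. If $r\le n-2g$, then $r(j+e)\le r(n-g-r)\le(n-g)^2/4\le ng$. Otherwise $r(j+e)\le rg\le ng$.
\end{proof}

When $T$ is known, we can choose $h$ to balance the two cases of the lemma.

\begin{proposition}\label{prop:semi}
There is a semi-online, weakly efficient SP rule with $\Delta(n)\le\cl{4n/27}$.
\end{proposition}
\begin{proof}
If $r=0$, use TSD. Otherwise take $p=n-r$ and $h(b)=\flr{f(b)}$, where $f(x)=r(2x-p)^+/(r+x)$. The function $f$ is nondecreasing on $[0,p]$, and $f(p)=rp/n\le r$. For $p/2\le x\le p$ we have $r\le n-x$, and hence
\[
x\bigl(r-f(x)\bigr)=r\bigl(f(x)+p-x\bigr)=\frac{rx(n-x)}{r+x}\le\frac{x(n-x)^2}n\le\frac{4n^2}{27}.
\]
In Lemma \ref{lem:panel} we now have $e=b$. In case (a), taking $x=b$ gives $D\le4n/27+b/n$. In case (b) we have $j\le r$, and taking $x=p-b$ gives $D\le4n/27$. The deficit is thus an integer smaller than $4n/27+1$.
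\end{proof}

\section{The optimal deficit for weak PJR}\label{sec:lower}
An arbitrary SP rule may link its decisions across rounds in complicated ways. We show that it nevertheless assigns a set of rounds to each group, and that under weak efficiency disjoint groups get disjoint sets. Fix $n$, $T$ and an SP rule, which for now need not be weakly efficient. We start with a standard observation (see, for example, the proof of Lemma 1 in \cite{delemazure}).

\begin{lemma}\label{lem:group}
Voters who all have the same true ballot cannot increase their satisfaction by a joint misreport.
\end{lemma}
\begin{proof}
Start from the misreport and restore the true ballots one at a time. By SP, no step decreases the satisfaction measured by the common true ballot.
\end{proof}

\subsection{Duels}
Let $C_t=[m]$ for all $t$. Let $\emptyset\ne G\subsetneq N$, and let $x,y\in[m]^T$ differ in every coordinate. Consider the instance in which, in round $t$, the members of $G$ approve only $x_t$ and all other voters approve only $y_t$. We call it a \emph{duel of type $(G,\sigma)$}, where $\sigma_t=\sgn(x_t-y_t)$.

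\begin{fact}[Product Ramsey theorem {\cite[Section 5.1]{GRS}}]
For all $T$ and $K$ there is an $m$ with the following property. If the $T$-tuples $(e_1,\dots,e_T)$ of two-element subsets of $[m]$ are coloured with $K$ colours, then there are three-element sets $E_1,\dots,E_T\subseteq[m]$ such that all tuples with $e_t\subseteq E_t$ for every $t$ have the same colour.
\end{fact}

A duel is determined by its type and the pairs $e_t=\{x_t,y_t\}$. Colour $(e_1,\dots,e_T)$ by the function that sends each type to the set of rounds in which $x_t$ wins the corresponding duel. The number of colours is bounded in terms of $n$ and $T$ alone, so for large $m$ we obtain sets $E_t$ as above. Rename the elements of each $E_t$ as $-1,0,1$, preserving their order. From now on, all duels have $x_t,y_t\in E_t$.

The set of rounds in which $x_t$ wins a duel now depends only on its type. Denote this set by $W(G,\sigma)$. The same instance is also a duel of type $(N\setminus G,-\sigma)$, so $y_t$ wins exactly in the rounds $W(N\setminus G,-\sigma)$. We call the remaining rounds \emph{wasted}. Let $\omega$ be the largest number of wasted rounds in any duel. For a weakly efficient rule, $\omega=0$.

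The next lemma is the heart of the lower bound. It constructs an instance in which two complementary groups can each free-ride on the other. SP forces the rule to give both what they would get by doing so, and there are only so many rounds to give.

\begin{lemma}\label{lem:key}
Let $G,H$ be disjoint nonempty groups and let $\sigma,\tau\in\{-1,1\}^T$. Then at most $2\omega$ rounds $t\in W(G,\sigma)\cap W(H,\tau)$ have $\sigma_t\ne\tau_t$.
\end{lemma}
\begin{proof}
Put $U=W(G,\sigma)$, $V=W(H,\tau)$, $X=\{t\in U\cap V:\sigma_t\ne\tau_t\}$ and $Z=[T]\setminus(U\cup V)$. Define $x,y,x',y'$ by the following table, whose rows partition $[T]$.
\begin{table}[H]
\centering
\begin{tabular}{lcccc}
\toprule
Rounds & $x_t$ & $y_t$ & $x'_t$ & $y'_t$\\
\midrule
$X$ & $0$ & $-\sigma_t$ & $0$ & $-\sigma_t$\\
$U\setminus X$ & $0$ & $-\sigma_t$ & $0$ & $\tau_t$\\
$V\setminus U$ & $-\tau_t$ & $0$ & $\sigma_t$ & $0$\\
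$Z$ & $0$ & $0$ & $\sigma_t$ & $\tau_t$\\
\bottomrule
\end{tabular}
\end{table}
In every row, $x'_t-y_t=\sigma_t$ and $y'_t-x_t=\tau_t$. We identify each of the four vectors with the ballot that approves only its $t$-th entry in round $t$.

Consider the instance in which the members of $N\setminus H$ have true ballot $x$ and those of $H$ have true ballot $y$. Let $\alpha$ and $\beta$ be their respective satisfactions. Since $x_t=y_t$ only on $Z$,
\begin{equation}\label{eq:cap}
\alpha+\beta\le T+|Z|.
\end{equation}

The group $N\setminus H$ can deviate by having $G$ report $x'$ and its other members report $y$. The result is a duel of type $(G,\sigma)$. In it, $x'_t=x_t$ wins throughout $U$, and $y_t=x_t$ wins in all but at most $\omega$ rounds of $Z$. By Lemma \ref{lem:group},
\[
\alpha\ge|U|+|Z|-\omega.
\]

The group $H$ can deviate by reporting $y'$. The result is a duel of type $(H,\tau)$. In it, $y'_t=y_t$ wins throughout $X\cup(V\setminus U)$, and $x_t=y_t$ wins in all but at most $\omega$ rounds of $Z$. Hence
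\[
\beta\ge|X|+|V\setminus U|+|Z|-\omega.
\]
Adding these bounds gives $\alpha+\beta\ge T+|Z|+|X|-2\omega$. By \eqref{eq:cap}, $|X|\le2\omega$.
\end{proof}

Let $\one=(1,\dots,1)$. For $\emptyset\ne G\subsetneq N$, define
\[
S(G)=W(G,\one)\cap W(G,-\one).
\]

\begin{lemma}\label{lem:secure}
\begin{enumerate}
\item[(a)] If $G$ and $H$ are disjoint and nonempty, then $|S(G)\cap S(H)|\le2\omega$.
\item[(b)] For each $\emptyset\ne G\subsetneq N$ there is a $\sigma$ with $|W(G,\sigma)|\le|S(G)|+6\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply Lemma \ref{lem:key} with $\sigma=\one$ and $\tau=-\one$.

For (b), set $\sigma_t=1$ if $t\notin W(G,\one)$, and $\sigma_t=-1$ otherwise. Fix $s\in\{-1,1\}$, and consider the rounds $t\in W(G,\sigma)\setminus S(G)$ with $\sigma_t=s$. By the choice of $\sigma$, none lies in $W(G,s\one)$. So each is wasted in the duels of type $(G,s\one)$ or lies in $W(N\setminus G,-s\one)$. At most $\omega$ are of the first kind. By Lemma \ref{lem:key}, at most $2\omega$ are of the second kind. Summing over $s$ proves (b).
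\end{proof}

\subsection{Ladder is optimal}
\begin{fact}[Lov\'asz \cite{lovasz}]\label{fact:kneser}
Let $1\le g\le n/2$. Any colouring of the $g$-element subsets of $[n]$ in which disjoint sets get different colours uses at least $n-2g+2$ colours.
\end{fact}

\begin{theorem}\label{thm:main}
Let $\vr$ range over all deterministic, weakly efficient SP rules, including offline rules, with no bound on the number of alternatives. Then
\[
\min_\vr\Delta^w_\vr(n,T)=\left\lfloor\frac Tn\left\lceil\frac{n-T}2\right\rceil\right\rfloor\quad\text{for }1\le T<n,
\qquad\text{and}\qquad
\min_\vr\Delta^w_\vr(n)=\left\lfloor\frac{n+2}8\right\rfloor.
\]
The semi-online rule Ladder attains both minima.
\end{theorem}
\begin{proof}
Theorem \ref{thm:ladder} gives the upper bounds. For the lower bounds, fix $\vr$ and $T<n$, and let $g=\cl{(n-T)/2}$. Then $1\le g\le n/2$ and $T\le n-2g+1$. By weak efficiency, $\omega=0$.

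Suppose that $S(G)\ne\emptyset$ for every group $G$ of size $g$, and colour $G$ by $\min S(G)$. By Lemma \ref{lem:secure}(a), disjoint groups get different colours. At most $T$ colours are used, contradicting Fact \ref{fact:kneser}. So some group $G$ of size $g$ has $S(G)=\emptyset$. By Lemma \ref{lem:secure}(b), there is a duel in which $\sat(G)=0$. The group is $T$-cohesive in this duel, so $\Delta^w_\vr(n,T)\ge\flr{gT/n}$.

For the second formula, let $g$ be an integer nearest to $(n+1)/4$, and let $T=n+1-2g$. Then $1\le T<n$ and $g=\cl{(n-T)/2}$. We have $8gT=(n+1)^2-(n+1-4g)^2$, and the last square is at most $4$. Hence
\[
gT=\flr{(n+1)^2/8}\ge n\flr{(n+2)/8},
\]
which gives $\Delta^w_\vr(n)\ge\flr{(n+2)/8}$.
\end{proof}

Ladder's PJR bound $\flr{n/6}$ and the lower bound $\flr{(n+2)/8}$ vanish for the same values of $n$. This gives a sharp threshold for exact proportionality.

\begin{corollary}
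There is a deterministic, weakly efficient SP rule for $n$ voters that satisfies PJR, for all numbers of rounds and alternatives, if and only if $n\le5$. The same holds for wPJR.
\end{corollary}

\section{Asymptotic analysis of arbitrary SP rules}\label{sec:asymptotic}
Theorem \ref{thm:main} uses weak efficiency and instances with $T<n$. One might hope that a rule could recover from a bad start, or could do far better by sometimes selecting unapproved alternatives. Neither changes the order of the deficit. To prove this we replace Lov\'asz's theorem by a tool that tolerates errors. Write $\oplus$ for symmetric difference.

\begin{fact}[Linearity test of Blum, Luby and Rubinfeld \cite{BLR}, in the form of {\cite[Theorem 1.30]{odonnell}}]\label{fact:blr}
Let $f:2^N\to\{0,1\}$, and let $G,H$ be independent uniformly random subsets of $N$. Suppose that $f(G)+f(H)+f(G\oplus H)$ is odd with probability $\varepsilon$. Then there is a set $K\subseteq N$ such that $f(H)$ differs from $|H\cap K|\bmod2$ with probability at most $\varepsilon$.
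\end{fact}

\begin{theorem}\label{thm:all}
Let $\vr$ be any deterministic SP rule, with no bound on the number of alternatives. For all $n$ and $T$, with $r=T\bmod n$,
\[
\Delta_\vr(n,T)\ge\Delta^w_\vr(n,T)\ge\frac{r(n-r)}{15000\,n}-1.
\]
\end{theorem}
\begin{proof}
Let $\delta=\Delta^w_\vr(n,T)+1$ and $\mu(G)=T|G|/n$. Both sides of a duel are $T$-cohesive. Their guarantees give $\mu(G)-\delta\le|W(G,\sigma)|\le\mu(G)+\delta$ and $\omega\le2\delta$. Set $S(\emptyset)=\emptyset$ and $S(N)=[T]$. By Lemma \ref{lem:secure}, all disjoint $G,H\subseteq N$ satisfy
\begin{equation}\label{eq:S}
\mu(G)-13\delta\le|S(G)|\le\mu(G)+\delta,\qquad|S(G)\cap S(H)|\le4\delta.
\end{equation}

\emph{Step 1: $S$ is nearly linear.} Partition $N$ into three possibly empty parts $G_1,G_2,G_3$, and let $\nu_t$ be the number of indices $i$ with $t\in S(G_i)$. By \eqref{eq:S},
\[
\sum_t(\nu_t-1)^+\le\sum_t\binom{\nu_t}2\le12\delta
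\qquad\text{and}\qquad
\sum_t(\nu_t-1)\ge-39\delta.
\]
Thus $\sum_t|\nu_t-1|\le63\delta$, so $S(G_1)\oplus S(G_2)\oplus S(G_3)$ misses at most $63\delta$ rounds. For disjoint $G,H$ with $F=N\setminus(G\cup H)$, apply this to $(G,H,F)$ and to $(G\cup H,\emptyset,F)$. We obtain
\[
|S(G)\oplus S(H)\oplus S(G\cup H)|\le126\delta.
\]
For arbitrary $G,H$, apply this bound to the three pairs formed from $G\setminus H$, $H\setminus G$ and $G\cap H$, and take the symmetric difference of the three resulting sets. This gives
\begin{equation}\label{eq:lin}
|S(G)\oplus S(H)\oplus S(G\oplus H)|\le378\delta.
\end{equation}

\emph{Step 2: $S$ is close to a linear map.} For each $t$, apply Fact \ref{fact:blr} to the indicator function of $t\in S(G)$, obtaining a set $K_t$. By \eqref{eq:lin}, the $T$ probabilities $\varepsilon$ sum to at most $378\delta$. Put
\[
L(G)=\{t:|G\cap K_t|\text{ is odd}\}.
\]
Then $\mathbb E|S(H)\oplus L(H)|\le378\delta$ for uniformly random $H$. Fix any $G$. Since $L(G)=L(H)\oplus L(G\oplus H)$,
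\[
|S(G)\oplus L(G)|\le|S(G)\oplus S(H)\oplus S(G\oplus H)|+|S(H)\oplus L(H)|+|S(G\oplus H)\oplus L(G\oplus H)|.
\]
Each term on the right has expectation at most $378\delta$. Together with \eqref{eq:S}, this shows that
\begin{equation}\label{eq:L}
\bigl||L(G)|-\mu(G)\bigr|\le\kappa:=1147\delta\qquad\text{for every }G\subseteq N.
\end{equation}

\emph{Step 3: most $K_t$ are singletons.} Let $z_0$ count the rounds with $K_t=\emptyset$, and $z_2$ those with $|K_t|\ge2$. For uniformly random $G$ we have $\mathbb E|L(G)|=(T-z_0)/2$, so \eqref{eq:L} gives $z_0\le2\kappa$. Next include each voter in $G$ independently with probability $1/4$. Then $t\in L(G)$ with probability $(1-2^{-|K_t|})/2$. Hence
\[
\frac T4-\frac{z_0}4+\frac{z_2}8\le\mathbb E|L(G)|\le\frac T4+\kappa,
\]
and so $z_2\le12\kappa$.

\emph{Step 4: some group comes last.} Let $k_i$ count the rounds with $K_t=\{i\}$, and let $G$ consist of $n-r$ voters with the smallest values of $k_i$. Then $\sum_{i\in G}k_i\le q(n-r)$. Otherwise some member of $G$, and so each of the other $r$ voters, would have $k_i\ge q+1$, giving $\sum_{i\in N}k_i>T$. Therefore $|L(G)|\le q(n-r)+z_2$. On the other hand, $\mu(G)=q(n-r)+r(n-r)/n$. By \eqref{eq:L},
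\[
r(n-r)/n\le13\kappa\le15000\,\delta.\qedhere
\]
\end{proof}

We have not optimized the constant. Together with Proposition \ref{prop:tsd}, the theorem shows that the least deficit $\Delta$ of an SP rule on $T$ rounds satisfies $1+\Delta=\Theta(1+r(n-r)/n)$, for both axioms. In particular, for large $n$ a deficit of order $n$ returns in the middle of every block of $n$ rounds, however large $T$ becomes.

\section{Conclusion and open problems}
Letting suitable coalitions overrule a rotating dictator preserves strategyproofness and reduces the additive loss in proportionality. For wPJR with a known number of rounds, the loss falls from $\flr{n/4}$ to $\flr{(n+2)/8}$. With unrestricted alternatives, no deterministic, weakly efficient SP rule does better.

Two gaps remain for weakly efficient rules. The leading constant for PJR lies between $1/8$ and $4/27$ when $T$ is known. For online rules it lies between $1/8$ and $3-2\sqrt2$, for either axiom. We also do not know whether Theorem \ref{thm:main} stays exact without weak efficiency.

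Finally, our lower bounds use a very large number of alternatives, because of the appeal to Ramsey's theorem. It would be interesting to know whether an SP rule can achieve deficit $o(n)$ when every round is a binary decision.

\begin{thebibliography}{99}
\bibitem{BLR} M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{Journal of Computer and System Sciences} 47, 1993.
\bibitem{BL} A. Borodin and T. Lueger. Online temporal voting: strategyproofness, proportionality and asymptotic analysis. arXiv:2603.26504, 2026.
\bibitem{bulteau} L. Bulteau, N. Hazon, R. Page, A. Rosenfeld and N. Talmon. Justified representation for perpetual voting. \emph{IEEE Access} 9, 2021.
\bibitem{chandak} N. Chandak, S. Goel and D. Peters. Proportional aggregation of preferences for sequential decision making. \emph{AAAI}, 2024. arXiv:2306.14858.
\bibitem{delemazure} T. Delemazure, T. Demeulemeester, M. Eberl, J. Israel and P. Lederer. Strategyproofness and proportionality in party-approval multiwinner elections. \emph{AAAI}, 2023. arXiv:2211.13567.
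\bibitem{elkind} E. Elkind, T. Y. Neoh and N. Teh. Temporal elections: welfare, strategyproofness, and proportionality. \emph{ECAI}, 2024. arXiv:2408.13637.
\bibitem{GRS} R. L. Graham, B. L. Rothschild and J. H. Spencer. \emph{Ramsey Theory}, second edition. Wiley, 1990.
\bibitem{hazon} N. Hazon, L. Schmerler and N. Teh. Proportional representation in temporal voting with ranked preferences. arXiv:2609.30555, 2026.
\bibitem{lackner} M. Lackner. Perpetual voting: fairness in long-term decision making. \emph{AAAI}, 2020.
\bibitem{free} M. Lackner, J. Maly and O. Nardi. Free-riding in multi-issue decisions. \emph{AAMAS}, 2023. arXiv:2310.08194.
\bibitem{lovasz} L. Lov\'asz. Kneser's conjecture, chromatic number, and homotopy. \emph{Journal of Combinatorial Theory, Series A} 25, 1978.
\bibitem{naor} M. Naor and L. Stockmeyer. What can be computed locally? \emph{SIAM Journal on Computing} 24, 1995.
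\bibitem{nehama} I. Nehama. Approximately classic judgement aggregation. \emph{Annals of Mathematics and Artificial Intelligence} 68, 2013.
\bibitem{odonnell} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{peters} D. Peters. Proportionality and strategyproofness in multiwinner elections. \emph{AAMAS}, 2018. Revised version: arXiv:2104.08594.
\bibitem{stahl} S. Stahl. $n$-tuple colorings and associated graphs. \emph{Journal of Combinatorial Theory, Series B} 20, 1976.
\bibitem{teh-price} N. Teh. The price of proportional representation in temporal voting. arXiv:2605.11157, 2026.
\bibitem{teh-fjr} N. Teh. Full justified representation in temporal voting: efficient computation and verification. arXiv:2609.35826, 2026.
\bibitem{yao} A. C. Yao. Should tables be sorted? \emph{Journal of the ACM} 28, 1981.
\end{thebibliography}

\end{document}
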